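# Anchored DAMA: Optimal Decentralized Nonconvex Minimax Optimization without Bounded Variance or an Exact PL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Alghunaim and Sayed showed that $K$ networked agents can find an $\varepsilon$-stationary point of a nonconvex Polyak–Łojasiewicz (PL) minimax problem with $O(\kappa^3\varepsilon^{-3}/K)$ samples each. Their theorem assumes a uniform bound on the gradient variance, which fails even for least squares. It also assumes an exact PL inequality, which forbids all spurious local maxima. We weaken both hypotheses and determine what each relaxation costs. i) If the variance is merely finite at the initial point, a single-loop method needs $O(\kappa^2\varepsilon^{-4}/K)$ samples per agent. The count drops to $O(\kappa^{3/2}\varepsilon^{-4}/K)$ if the variance grows only with the minimizing variable, and to $O(\kappa^{3/2}\varepsilon^{-3}/K)$ if it is bounded. ii) All three bounds are optimal up to constants among randomized algorithms, under the stationarity criterion of the original theorem. iii) The bounds persist when the PL inequality has an additive slack $\tau\le c\varepsilon^2/L$, where $L$ is the smoothness constant. When $\tau\ge C\varepsilon^2/L$, no dimension-free bound exists, even with exact gradients.

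## I. Introduction

Adversarial training, robust learning and fair classification all lead to minimax problems, often with data spread over many machines. We consider $K$ agents that communicate over a graph to solve

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\tag{1a}$$

$$J_k(x,y)=\begin{cases}\mathbb E_{\xi}\,Q_k(x,y;\xi)&\textbf{(Online)}\\ \frac1N\sum_{s=1}^NQ_k(x,y;\xi_k(s))&\textbf{(Offline).}\end{cases}\tag{1b}$$

The goal is a random point $\hat z=(\hat x,\hat y)$ that is *$\varepsilon$-game-stationary*:

$$\mathbb E\|\nabla_xJ(\hat z)\|^2\le\varepsilon^2,\qquad \mathbb E\|\nabla_yJ(\hat z)\|^2\le\varepsilon^2.\tag2$$

The DAMA framework of Cai, Alghunaim and Sayed [1] attains (2) when the losses are $L$-smooth in expectation, $J$ is $\nu$-PL in $y$, and the gradient variance is bounded on the whole space. Let $\kappa=L/\nu$, and let $1-\lambda$ be the spectral gap of the network. The main terms of the best online sample complexity in [1] are $O\big(\kappa^3\varepsilon^{-3}/K+\kappa^2\varepsilon^{-2}/(1-\lambda)^2\big)$.

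The variance hypothesis is restrictive. The synthetic example in [1] contains the loss $\frac12(a^\top x)^2$ with Gaussian $a$, whose gradient variance grows like $\|x\|^2$. This raises a first question.

***Q1: Can the uniform variance bound be removed?***

The PL hypothesis is also fragile, since a single spurious local maximum violates it, however shallow.

***Q2: How far can the PL inequality be relaxed before the guarantee breaks down?***

Known lower bounds cannot tell us whether an answer to these questions is sharp. They concern stationarity of $P(x)=\sup_yJ(x,y)$, and for large $\kappa$ the standard hard instance of [8] satisfies (2) at its initial point.

***Q3: What is the optimal complexity of (2) under the weaker hypotheses?***

We answer all three questions up to absolute constants, for small $\varepsilon$.

### A. Related works

Decentralized variance-reduced minimax methods include DM-HSGD [2], DREAM [3] and DAMA [1]. Their online guarantees assume bounded variance and scale as $\kappa^3\varepsilon^{-3}$. For one agent, smoothed descent–ascent was introduced in [4], analyzed under the PL condition in [5], and combined with variance reduction under a Kurdyka–Łojasiewicz condition in [6]. Under strong concavity and bounded variance, the rate $\kappa^{3/2}\varepsilon^{-3}$ for the Moreau envelope of $P$ is attained in [7]. It is matched for zero-respecting algorithms in [8], [9]. The deterministic lower bound $\Omega(\kappa\varepsilon^{-2})$ for PL problems is due to [10].

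Variance that grows with distance has been studied for minimization [11]–[13]. In particular, Fazla et al. [11] obtained the exponent $\varepsilon^{-4}$ under expected smoothness. Their lower bound places the noise at the end of a long deterministic ramp, an idea that we reuse.

Regarding Q2, an error floor $O(L\tau)$ appears in [14] for gradient descent with a $\tau$-accurate maximization oracle. Nonconcave problems with a small dual domain are treated in [15]. General min-max problems on the cube are PPAD-hard [16] and need exponentially many queries [17].

Our upper bound uses the potential function of [4], [5], the STORM and PAGE estimators [18], [19], gradient tracking with a small-gain argument [20], and Chebyshev mixing [21]. Our lower bounds use the chains and random directions of [22], [23], the dead zones of [24], and the quadratic lifting of [8]. The new ingredients are a smooth saddle whose stationary points cannot be reached, and a way to attach it to the lifted problem while preserving the exact PL inequality. Switches controlled by a primal–dual distance also occur, for another purpose, in [16].

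### B. Main contributions

- We improve the main theorem of [1] so that it allows growing variance and an additive slack in the PL inequality (Theorem 1). The method adds one anchor variable to the gradient-tracking form of DAMA.
- We prove a matching sample lower bound for criterion (2) against all randomized algorithms (Theorem 2). Variance growth in $y$ costs a factor $\sqrt\kappa$ more than the same growth in $x$.
- We show that the slack tolerated by Theorem 1 is the largest possible, up to a constant (Theorem 3).

**Table I.** Leading online sample complexity per agent, as a function of $\kappa,\varepsilon,K$.

| Result | Condition in $y$ | Variance | Samples |
|---|---|---|---|
| DREAM [3] | strongly concave | bounded | $O(\kappa^3\varepsilon^{-3}/K)$ |
| DAMA [1] | PL | bounded | $O(\kappa^3\varepsilon^{-3}/K)$ |
| [7]–[9], $K=1$, Moreau criterion | strongly concave | bounded | $\Theta(\kappa^{3/2}\varepsilon^{-3})$ |
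| **Theorems 1, 2** | slack $\le c\varepsilon^2/L$ | finite at the initial point | $\Theta(\kappa^2\varepsilon^{-4}/K)$ |
| **Theorems 1, 2** | slack $\le c\varepsilon^2/L$ | grows with $x$ only | $\Theta(\kappa^{3/2}\varepsilon^{-4}/K)$ |
| **Theorems 1, 2** | slack $\le c\varepsilon^2/L$ | bounded | $\Theta(\kappa^{3/2}\varepsilon^{-3}/K)$ |
| **Theorem 3** | slack $\ge C\varepsilon^2/L$ | zero | no dimension-free bound |

**Notation.** We write $z=(x,y)$, and $z_0=(x_0,y_0)$ is the common initial point. For local variables $a_{k,i}$ of agent $k$ at round $i$, the centroid is $a_{c,i}=\frac1K\sum_ka_{k,i}$. Also, $t_+=\max\{t,0\}$. In statements and proofs, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

## II. Algorithm development

### A. Anchored descent–ascent

Following [4], we add an anchor $u\in\mathbb R^{d_1}$, write $w=(x,y,u)$, and set
$$\widehat J(w)=J(x,y)+L\|x-u\|^2 .$$
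Given an estimate $m=(m^x,m^y)$ of $\nabla J(z)$, the update direction is the linear map

$$D(w,m)=\Big(-m^x-2L(x-u),\ \ \tfrac14m^y,\ \ \tfrac{\nu}{128}(x-u)\Big).\tag3$$

The variables $x$ and $y$ share one time scale, while the anchor moves slowly. Because $x$ stays near the anchor, its distance from the start has a bound $\sqrt\kappa$ times smaller than that for $y$.

### B. Gradient estimator

We use two instances of the GRACE estimator of [1]. Let $\nabla Q_k(z;\mathcal E_{k,i})$ be the average gradient over a fresh minibatch $\mathcal E_{k,i}$ of $b$ independent samples, and let $\beta\in(0,1]$.

• **Online.** The vector $g_{k,0}$ averages $b_0$ sample gradients at $z_0$, and
$$g_{k,i}=(1-\beta)\big[g_{k,i-1}-\nabla Q_k(z_{k,i-1};\mathcal E_{k,i})\big]+\nabla Q_k(z_{k,i};\mathcal E_{k,i}).\tag4$$

• **Offline.** We set $g_{k,0}=\nabla J_k(z_0)$. With a shared coin $\pi_i\sim\mathrm{Bernoulli}(\beta)$,
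$$g_{k,i}=\begin{cases}\nabla J_k(z_{k,i}),&\pi_i=1,\\ g_{k,i-1}-\nabla Q_k(z_{k,i-1};\mathcal E_{k,i})+\nabla Q_k(z_{k,i};\mathcal E_{k,i}),&\pi_i=0.\end{cases}\tag5$$

### C. Decentralized algorithm

Let $W$ be the combination matrix of the network. The agents mix with a polynomial $A=[a_{k\ell}]$ in $W$ such that $A\mathbf 1=\mathbf 1$ and all other eigenvalues of $A$ lie in $[0,1-\gamma]$, where $\gamma\in(0,1]$. Two choices are useful.

- *Plain mixing:* $A=(I+W)/2$ and $\gamma=(1-\lambda)/2$.
- *Chebyshev mixing* (for $\lambda>0$): $A=\frac12\big(I+\mathsf T_n(W/\lambda)/\mathsf T_n(1/\lambda)\big)$, where $\mathsf T_n$ is the Chebyshev polynomial of degree $n=\lceil(1-\lambda)^{-1/2}\rceil$. Since $\mathsf T_n(1/\lambda)\ge1+n^2(1/\lambda-1)\ge2$, we may take $\gamma=1/4$.

> **Algorithm 1: Anchored DAMA**
>
> Set $w_{k,0}=(x_0,y_0,x_0)$ and compute $g_{k,0}$. Obtain $(m_{k,0})_k$ by applying $A$ to $(g_{k,0})_k$ any number $n_0\ge0$ of times.
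>
> For $i=1,\dots,T$, each agent $k$ performs three steps:
> 1. $w_{k,i}=\sum_\ell a_{k\ell}\big(w_{\ell,i-1}+\mu D(w_{\ell,i-1},m_{\ell,i-1})\big)$.
> 2. Compute $g_{k,i}$ by (4) or (5).
> 3. $m_{k,i}=\sum_\ell a_{k\ell}\big(m_{\ell,i-1}+g_{\ell,i}-g_{\ell,i-1}\big)$.
>
> The output $\hat z$ is the centroid $z_{c,i}$ at a uniformly random $i\in\{0,\dots,T-1\}$.

## III. Theoretical results

### A. Assumptions

**Assumption 1 (Cost function).** The function $P$ is finite, and $P^\star=\inf_xP(x)>-\infty$. For some $\nu\in(0,L]$ and $\tau\ge0$, and all $(x,y)$,
$$\|\nabla_yJ(x,y)\|^2\ge2\nu\big(P(x)-J(x,y)-\tau\big).\tag6$$

The PL condition is the case $\tau=0$. For $\tau>0$, nothing is required at points within $\tau$ of the maximum value. Spurious local maxima are then allowed, and $P$ need not be differentiable.

**Assumption 2 (Expected smoothness).** For all $k,z,z'$,
$$\mathbb E\|\nabla Q_k(z;\xi)-\nabla Q_k(z';\xi)\|^2\le L^2\|z-z'\|^2 .$$

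This follows from the corresponding assumption of [1] with $L=\sqrt2L_f$.

**Assumption 3 (Gradient noise).** Samples are independent across agents and rounds, and sample gradients are unbiased. In the online case,
$$\mathbb E\|\nabla Q_k(z;\xi)-\nabla J_k(z)\|^2\le\sigma^2+\omega_x^2\|x-x_0\|^2+\omega_y^2\|y-y_0\|^2 .\tag7$$

Bounded variance is the case $\omega_x=\omega_y=0$. If the variance at the single point $z_0$ is at most $\sigma_0^2$, then Assumption 2 already gives (7) with
$$\sigma^2=2\sigma_0^2,\qquad\omega_x=\omega_y=\sqrt2L.\tag8$$

**Assumption 4 (Combination matrix).** The matrix $W$ is symmetric, doubly stochastic and primitive. Its second largest eigenvalue modulus is $\lambda<1$.

We measure the initial discrepancy by
$$\Delta\ge\big[P(x_0)-P^\star\big]+\big[P(x_0)-J(z_0)\big]+\frac{\|\nabla_xJ(z_0)\|^2}{L},\qquad \zeta_0^2=\frac1K\sum_k\mathbb E\|m_{k,0}-g_{c,0}\|^2 .\tag9$$
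The quantity $\zeta_0$ decays at least as fast as $(1-\gamma)^{n_0}$.

### B. Centroid recursion and basic lemmas

Mixing preserves centroids, so $m_{c,i}=g_{c,i}$. Since $D$ is linear,
$$w_{c,i+1}=w_{c,i}+\mu D\big(w_{c,i},\nabla J(z_{c,i})+e_i\big),\qquad e_i=g_{c,i}-\nabla J(z_{c,i}).\tag{10}$$
Let $r_x,r_y,r_u$ be the partial gradients of $\widehat J$ at $w$. Define
$$R(w)=\|r_x\|^2+\|r_y\|^2+\kappa^{-1}\|r_u\|^2,\qquad V(w)=\widehat J(w)-2d(y,u)+2p(u)-P^\star,$$
where $d(y,u)=\min_x\widehat J(x,y,u)$ and $p(u)=\min_x\{P(x)+L\|x-u\|^2\}$.

**Lemma 1 (Descent with slack).** *We have $V\ge0$ and $V(w_{c,0})\le\Delta$. If $\mu L$ is below an absolute constant, then for all $w$ and $e$,*
$$V\big(w+\mu D(w,\nabla J(z)+e)\big)\le V(w)-\frac{\mu}{1024}R(w)+\frac{\mu\nu\tau}{16}+C\mu\|e\|^2 .$$

*Proof.* See Appendix A. ∎

Put $\omega=\omega_y+\omega_x/\sqrt\kappa$. The hyperparameters will satisfy
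$$\mu=\frac{c_0\gamma}{L},\qquad\beta=\frac{\gamma^2}{Kb},\qquad T\ge\frac{\kappa}{\mu L},\qquad \beta\omega T\le L.\tag{11}$$
In the offline case (7) is not used, and $\sigma,\omega_x,\omega_y$ are to be read as $0$. Define
$$\mathsf r^2=\frac1T\sum_{i<T}\mathbb ER(w_{c,i}),\qquad\mathsf e^2=\frac1T\sum_{i<T}\mathbb E\|e_i\|^2,\qquad\mathsf s^2=\frac{\zeta_0^2}{\gamma T}+\frac{\sigma^2}{K}\Big(\frac1{b_0}+\frac{2\beta}{b}\Big).$$

**Lemma 2 (Joint control of noise, consensus and displacement).** *If (11) holds with $c_0\le1/48$, then $\mathsf e\le10c_0\mathsf r+5\mathsf s$.*

*Proof.* See Appendix B. ∎

### C. Main result

**Theorem 1 (Main result).** *Let Assumptions 1–4 hold, and let (11) hold for a sufficiently small absolute constant $c_0$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\Big[\|\nabla_xJ(z_{c,i})\|^2+\kappa\|\nabla_yJ(z_{c,i})\|^2\Big]\le C\Bigg(\underbrace{\frac{\kappa(L\Delta+\zeta_0^2)}{\gamma T}}_{\text{initialization}}+\underbrace{\frac{\kappa\sigma^2}{Kb_0}+\frac{\kappa\gamma^2\sigma^2}{K^2b^2}}_{\text{online noise}}+\underbrace{L\tau}_{\text{slack}}\Bigg).\tag{12}$$

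*Proof.* Apply Lemma 1 along (10), take expectations and sum. This gives
$$\mathsf r^2\le\frac{1024\Delta}{\mu T}+64\nu\tau+C\mathsf e^2,$$
where $C$ does not depend on $c_0$. By Lemma 2, $\mathsf e^2\le200c_0^2\mathsf r^2+50\mathsf s^2$. Fix $c_0$ so that also $200Cc_0^2\le1/2$. Then $\mathsf r^2=O\big(\Delta/(\mu T)+\nu\tau+\mathsf s^2\big)$. Finally, $\nabla_xJ=r_x+r_u$ and $\nabla_yJ=r_y$, so the left side of (12) is at most $2\kappa\mathsf r^2$. ∎

The sample complexity is governed by the effective noise level
$$\sigma_\varepsilon=\sigma+\big(\omega_x+\sqrt\kappa\,\omega_y\big)\frac{\Delta}{\varepsilon}.$$

**Corollary 1 (Complexity).** *Suppose that $CL\tau\le\varepsilon^2\le L\Delta$ and $\zeta_0^2\le L\Delta$. Algorithm 1 attains (2) in $T=O\big(\kappa L\Delta/(\gamma\varepsilon^2)\big)$ iterations. Online, each agent draws*
$$O\Big(\frac{\kappa^{3/2}L\Delta\,\sigma_\varepsilon}{K\varepsilon^3}+\frac{\kappa\sigma^2}{K\varepsilon^2}+\frac{\kappa L\Delta}{\gamma\varepsilon^2}\Big)\tag{13}$$
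*samples. Offline, each agent evaluates $O\big(N+\kappa L\Delta\varepsilon^{-2}(\sqrt{N/K}+1/\gamma)\big)$ gradients in expectation.*

*Proof.* For a large absolute constant $C'\ge1/c_0$, take $T=\lceil C'\kappa L\Delta/(\gamma\varepsilon^2)\rceil$. Online, take
$$b_0=\Big\lceil1+\frac{C'\kappa\sigma^2}{K\varepsilon^2}\Big\rceil,\qquad b=\Big\lceil1+\frac{C'\gamma\sqrt\kappa\,\sigma}{K\varepsilon}+\frac{\gamma^2\omega T}{KL}\Big\rceil .$$
Then (11) holds, the right side of (12) is at most $\varepsilon^2$, and $b_0+Tb$ is bounded by (13). Offline, take $b=\lceil\gamma\sqrt{N/K}\rceil$. The expected cost is at most $N+T(2b+\beta N)$, and $\beta N\le\gamma\sqrt{N/K}$. ∎

We record four consequences.

1) By (8), the uniform variance bound of [1] can be deleted. The leading sample complexity is then $O\big(\kappa^2L^2\Delta^2/(K\varepsilon^4)\big)$, with linear speedup in $K$ and no dependence on the network.

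2) Variance growth costs no extra communication. After a logarithmic warm-up, the number of gossip rounds is $O(\kappa L\Delta\varepsilon^{-2}/(1-\lambda))$ with plain mixing and $O(\kappa L\Delta\varepsilon^{-2}/\sqrt{1-\lambda})$ with Chebyshev mixing.

3) Under the original hypotheses of [1], plain mixing reduces the two main online terms from $\kappa^3\varepsilon^{-3}/K$ and $\kappa^2\varepsilon^{-2}/(1-\lambda)^2$ to $\kappa^{3/2}\varepsilon^{-3}/K$ and $\kappa\varepsilon^{-2}/(1-\lambda)$. Our $\Delta$ contains a gradient term in addition to the two initial gaps. For $\tau=0$ this term is at most $O(\kappa)$ times their sum, by quadratic growth in $y$ and the $O(\kappa L)$-smoothness of $P$ (see [5]). Even in that worst case, the leading factor is $\kappa^{5/2}$.

4) The offline bound improves the $\varepsilon^{-2}$ terms reported for PAGE in [1] when $N\ge K$. The loopless SARAH entries of [1] report a better power of $K$ and a worse power of $\kappa$, and we do not claim to dominate them.

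### D. Optimality

We use the oracle model of [23]. In each *call*, the algorithm chooses a fixed finite number of points. A fresh sample $\xi$ is then drawn, and the values and gradients of $Q_k(\cdot;\xi)$ at those points are returned. Both DAMA and Algorithm 1 use two points per call. The algorithm may randomize, query anywhere, and communicate for free. The dimension of the hard instances depends on the budget.

**Theorem 2 (Sample lower bound).** *Suppose that $\kappa\ge C$, $\omega_x,\omega_y\le2L$, $\sigma\le\sqrt\kappa L\Delta/\varepsilon$ and $\sigma_\varepsilon\ge C\sqrt\kappa\,\varepsilon$. Every algorithm that makes at most*
$$c\,\frac{\kappa^{3/2}L\Delta\,\sigma_\varepsilon}{K\varepsilon^3}$$
*calls per agent fails (2) on some online problem that satisfies Assumptions 1–3 with $\tau=0$ and has initial discrepancy at most $\Delta$.*

*Proof.* See Appendices C–E. ∎

By (8), the restriction $\omega_x,\omega_y\le2L$ covers the whole relevant range. Unless $\sigma=\omega_x=\omega_y=0$, the last two conditions hold for all small $\varepsilon$, and the first term of (13) then dominates. Thus (13) is optimal up to an absolute constant.

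**Theorem 3 (The slack is sharp).** *Suppose that $\kappa\ge C$, $\Delta\ge\tau>0$ and $\varepsilon^2\le cL\tau$. For every integer $B$, every algorithm that makes at most $B$ calls fails (2) on some noiseless problem that satisfies Assumptions 1–3 and has initial discrepancy at most $\Delta$.*

*Proof.* See Appendix F. ∎

## IV. Conclusions

The guarantee of [1] extends to problems with unbounded variance and shallow spurious maxima. For small $\varepsilon$, the optimal online sample complexity is $\Theta\big(\kappa^{3/2}L\Delta\sigma_\varepsilon/(K\varepsilon^3)\big)$ when the slack is below a small multiple of $\varepsilon^2/L$. Above a large multiple, no dimension-free bound exists. Algorithm 1 needs bounds on the problem constants, and we make no optimality claim for its communication or offline cost.

## Appendix

### A. Proof of Lemma 1

By Jensen's inequality, $J$ is $L$-smooth. Hence $\widehat J(\cdot,y,u)$ is $L$-strongly convex, and so is its supremum over $y$, namely $P+L\|\cdot-u\|^2$. Let $x_*(y,u)$ and $x^\circ(u)$ be their minimizers. Strong convexity makes both maps $O(1)$-Lipschitz, and the envelope theorem gives
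$$\nabla_yd=\nabla_yJ(x_*,y),\qquad\nabla_ud=2L(u-x_*),\qquad\nabla p=2L(u-x^\circ).$$
Thus $V$ is $O(L)$-smooth. Since $\widehat J\ge d$, $p\ge d$ and $p\ge P^\star$, we have $V\ge0$. The bounds $p(x_0)\le P(x_0)$ and $d(y_0,x_0)\ge J(z_0)-\|\nabla_xJ(z_0)\|^2/(2L)$ give $V(w_{c,0})\le\Delta$.

With $q=4L(x_*-x^\circ)$,
$$\nabla V=\big(r_x,\ \ r_y-2\nabla_yd,\ \ r_u+q\big).$$
Strong convexity gives $\|x-x_*\|\le\|r_x\|/L$, so $\|\nabla_yd-r_y\|\le\|r_x\|$. Strong convexity and (6) also give
$$\frac L2\|x_*-x^\circ\|^2\le\widehat J(x^\circ,y,u)-d\le p-d\le P(x_*)-J(x_*,y)\le\tau+\frac{\|\nabla_yd\|^2}{2\nu}.$$
Therefore $\|q\|^2\le32L\tau+32\kappa(\|r_x\|^2+\|r_y\|^2)$.

For $e=0$, the direction (3) is $D_0=(-r_x,\ r_y/4,\ -r_u/(256\kappa))$. It satisfies
$$-\langle\nabla V,D_0\rangle\ge\|r_x\|^2+\Big(\frac{\|r_y\|^2}{8}-\frac{\|r_x\|^2}{2}\Big)+\frac{\|r_u\|^2-\|q\|^2}{512\kappa}\ge\frac{R}{512}-\frac{\nu\tau}{16}.$$
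The error $e$ changes only the $(x,y)$ components of $D$, by at most $\|e\|$. Moreover, $\|\nabla_{x,y}V\|\le3\sqrt R$ and $\|D_0\|\le\sqrt R$. By smoothness, the change in $V$ is at most
$$-\frac{\mu R}{512}+\frac{\mu\nu\tau}{16}+3\mu\sqrt R\,\|e\|+CL\mu^2(R+\|e\|^2).$$
Young's inequality completes the proof when $\mu L$ is small. ∎

### B. Proof of Lemma 2

For a family $a=(a_{k,i})$, define the norm
$$[\![a]\!]^2=\frac1{KT}\sum_{i<T}\sum_k\mathbb E\|a_{k,i}\|^2 .$$
Write $\tilde a_{k,i}=a_{k,i}-a_{c,i}$ and $\delta a_{k,i}=a_{k,i}-a_{k,i-1}$, with $\delta a_{k,0}=0$. All second moments below are finite, by induction on $i$. Put
$$\mathsf g=[\![\delta g]\!]+\zeta_0\sqrt{\gamma/T},\qquad\mathsf d=c_0\gamma(\mathsf r+\mathsf e)+4c_0\mathsf g .$$

**Step 1: consensus.** In stacked form, $\tilde m_i=A^i\tilde m_0+\sum_{j=1}^iA^{i-j+1}\delta\tilde g_j$. Young's convolution inequality gives $[\![\tilde m]\!]\le\mathsf g/\gamma$. By (3), the family $\tilde D=D(\tilde w,\tilde m)$ satisfies $[\![\tilde D]\!]\le[\![\tilde m]\!]+3L[\![\tilde w]\!]$.

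Along an eigenvector of $A$ with eigenvalue $\theta\in[0,1-\gamma]$, we have $\tilde w_0=0$ and
$$\tilde w_i=\theta(\tilde w_{i-1}+\mu\tilde D_{i-1}),\qquad\delta\tilde w_i=-(1-\theta)\tilde w_{i-1}+\theta\mu\tilde D_{i-1}.$$
For this component, the first identity gives $(1-\theta)[\![\tilde w]\!]\le\mu[\![\tilde D]\!]$. The second then gives $[\![\delta\tilde w]\!]\le2\mu[\![\tilde D]\!]$. Summing squares over the eigenvectors yields
$$[\![\tilde w]\!]\le\frac\mu\gamma[\![\tilde D]\!],\qquad[\![\delta\tilde w]\!]\le2\mu[\![\tilde D]\!].$$
Since $3L\mu/\gamma\le1/2$, we obtain $[\![\tilde D]\!]\le2\mathsf g/\gamma$. Also, (10) gives $[\![\delta z_c]\!]\le\mu(\mathsf r+\mathsf e)$. Consequently,
$$L[\![\tilde z]\!]\le\frac{2c_0\mathsf g}{\gamma},\qquad L[\![\delta z]\!]\le\mathsf d.\tag{14}$$

**Step 2: displacement.** By Cauchy–Schwarz, $[\![y-y_0]\!]\le T[\![\delta z]\!]$. For $x$ we use the anchor:
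$$x_{k,i}-x_0=\tilde x_{k,i}-\frac{r_u(w_{c,i})}{2L}-\frac{\mu}{256\kappa}\sum_{j<i}r_u(w_{c,j}).$$
Since $\|r_u\|^2\le\kappa R$ and $\kappa/L\le\mu T$, this gives $[\![x-x_0]\!]\le[\![\tilde z]\!]+\mu T\mathsf r/\sqrt\kappa$.

By (11), $\beta\omega_y\le L/T$ and $\beta\omega_x\le\sqrt\kappa L/T\le c_0\gamma L$. Together with (14), these bounds give
$$\beta\omega_y[\![y-y_0]\!]\le\mathsf d,\qquad\beta\omega_x[\![x-x_0]\!]\le2c_0^2\mathsf g+c_0\gamma\mathsf r\le\mathsf d.\tag{15}$$

**Step 3: estimation error.** Let $s_{k,i}=g_{k,i}-\nabla J_k(z_{k,i})$ and $\mathcal N=\nabla Q_k(\cdot;\mathcal E_{k,i})-\nabla J_k$. Online,
$$s_{k,i}=(1-\beta)s_{k,i-1}+n_{k,i},\qquad n_{k,i}=(1-\beta)\big[\mathcal N(z_{k,i})-\mathcal N(z_{k,i-1})\big]+\beta\mathcal N(z_{k,i}).$$
Offline, $s_{k,i}=(1-\pi_i)(s_{k,i-1}+n_{k,i})$ with $n_{k,i}=\mathcal N(z_{k,i})-\mathcal N(z_{k,i-1})$. Set $n_{k,0}=0$. In both cases, Assumptions 2 and 3 with (14) and (15) give
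$$[\![n]\!]^2\le\frac{6\mathsf d^2+2\beta^2\sigma^2}{b}.$$

Given the past, the vectors $n_{k,i}$ have mean zero and are independent across agents. Hence, in both cases,
$$\mathbb E\|s_{k,i}\|^2\le(1-\beta)\mathbb E\|s_{k,i-1}\|^2+\mathbb E\|n_{k,i}\|^2,$$
$$\mathbb E\|\delta s_{k,i}\|^2\le\beta\,\mathbb E\|s_{k,i-1}\|^2+\mathbb E\|n_{k,i}\|^2 .$$
The first inequality also holds for the centroid, with $\mathbb E\|n_{c,i}\|^2=K^{-2}\sum_k\mathbb E\|n_{k,i}\|^2$. Initially, $\mathbb E\|s_{k,0}\|^2\le\sigma^2/b_0$ and $\mathbb E\|s_{c,0}\|^2\le\sigma^2/(Kb_0)$. Unrolling the recursions and using $\beta K=\gamma^2/b$, we find
$$\max\Big\{\beta[\![s]\!]^2,\ \beta K[\![s_c]\!]^2,\ \tfrac12[\![\delta s]\!]^2\Big\}\le\frac{\beta\sigma^2}{b_0}+[\![n]\!]^2\le\frac{(3\mathsf d+\gamma\mathsf s)^2}{b}.$$
It follows that
$$[\![s_c]\!]\le\frac{3\mathsf d}{\gamma}+\mathsf s,\qquad\mathsf g\le L[\![\delta z]\!]+[\![\delta s]\!]+\gamma\mathsf s\le6\mathsf d+3\gamma\mathsf s.\tag{16}$$

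**Step 4: closing the loop.** Insert (16) into the definition of $\mathsf d$. Since $c_0\le1/48$, we get $\mathsf d\le2c_0\gamma(\mathsf r+\mathsf e)+\gamma\mathsf s/2$. Each $J_k$ is $L$-smooth, so (14) and (16) give
$$\mathsf e\le[\![s_c]\!]+L[\![\tilde z]\!]\le\frac{4\mathsf d}{\gamma}+2\mathsf s\le8c_0(\mathsf r+\mathsf e)+4\mathsf s .$$
Rearranging proves the lemma. ∎

### C. A saddle whose stationary points are hidden

Auxiliary notation in Appendices C–F is independent of that used for the algorithm. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$.

Let $n\ge1$. Give index $j$ the *color* $k_j=j\bmod3\in\{0,1,2\}$, and put $s_j=\operatorname{sign}(k_j-k_{j-1})$. Let $\delta>0$ be a small absolute constant and $\eta=\delta^2/\sqrt n$. For $t\in\mathbb R^n$, put $a_j=(t_j-\eta)_+$, with the conventions $t_0=a_0=1$ and $t_{n+1}=0$. Define
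$$\bar k_0=0,\qquad\bar k_j=k_j+(\bar k_{j-1}-k_j)e^{-a_j^2},$$
$$\phi(t,t')=\tfrac14\big[(|t+t'|-2\eta)_+^2-(|t-t'|-2\eta)_+^2\big],\qquad h(t)=\bar k_n+\delta\sum_{j=1}^ns_j\phi(t_{j-1},t_j).$$
Thus $\bar k_n\in[0,2]$ is an average of colors in which later coordinates take priority. The function $\phi$ is the product $tt'$ with a dead zone. It vanishes when $|t|,|t'|\le\eta$, and its partial derivatives are within $2\eta$ of $t'$ and $t$, respectively.

For unit vectors $\theta_j\in\mathbb R^d$ and $Z=(Z_1,\dots,Z_n)\in(\mathbb R^d)^n$, set $t_j=\langle\theta_j,Z_j\rangle$ and
$$H_0(Z)=-\frac18\sum_js_j\|Z_j\|^2,\qquad G(Z)=\chi\big(\|Z\|/28\big)\,h(t),\qquad H=H_0+G.$$
The blocks with $s_j=1$ form the maximizing variable $Z^+$. The others form the minimizing variable $Z^-$.

**Lemma 3 (Hidden saddle).** *For small enough $\delta$, the following hold with $c_1=\delta/10$, uniformly in $n$ and $d$.*

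*(a) $G(0)=0$, $|G|\le3$, $\|\nabla G\|\le6$, and $G$ is $O(1)$-smooth.*

*(b) On the set where $|t_i|<\eta$ for all $i\ge j$, the function $h$ is unchanged if $t_{j+1},\dots,t_n$ are replaced by $0$.*

*(c) If $t_n\le\eta$ or $\|Z\|\ge28$, then $\|\nabla H(Z)\|\ge c_1$.*

*Proof.* (a) Let $E_j=\exp(-\sum_{i\ge j}a_i^2)$. Then
$$\partial_j\bar k_n=2a_jE_j(k_j-\bar k_{j-1})=2a_jE_{j+1}(k_j-\bar k_j).\tag{17}$$
Since $\sum_{j\ge1}a_j^2E_j\le\sum_{j\ge1}(E_{j+1}-E_j)\le1$, we have $\|\nabla\bar k_n\|\le4$.

Almost everywhere, the Hessian of $\bar k_n$ is the sum of two matrices. The first is diagonal, with entries bounded by $4$ in absolute value. The second is symmetric, with entries $-4a_ia_jE_i(k_i-\bar k_{i-1})$ for $i\le j$. Its squared Frobenius norm is at most
$$128\sum_{i\ge1}a_i^2E_i\Big(E_i\sum_{j\ge i}a_j^2\Big)\le128 .$$
So $\bar k_n$ is $O(1)$-smooth.

The sum $\sum_js_j\phi(t_{j-1},t_j)$ is also $O(1)$-smooth, and its value and gradient are $O(1)$ for $\|t\|\le56$. For small $\delta$, we therefore have $|h|\le3$ and $\|\nabla h\|\le5$ on that ball. Since $h(0)=0$, part (a) follows.

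(b) This follows from the dead zones of $a_j$ and $\phi$.

(c) If $\|Z\|\ge28$, then $\|\nabla H\|\ge7-6=1$. Suppose instead that $\|Z\|<28$, $t_n\le\eta$ and $\|\nabla H\|<\delta/10$. Put $F_j=s_j\langle\theta_j,\nabla_{Z_j}H\rangle$, so that $\|F\|<\delta/10$. By (17),
$$F_j=\big(M_j-\tfrac14\big)a_j+\tfrac14(-t_j)_++\delta\big(t_{j-1}+s_js_{j+1}t_{j+1}\big)+\epsilon_j,\tag{18}$$
where $M_j=2s_jE_{j+1}(k_j-\bar k_j)$ and $|\epsilon_j|\le\eta$.

Let $j^*\ge0$ be the largest index with $\sum_{i\ge j^*}a_i^2\ge1/16$. For every $j\ge j^*$ we have $\sum_{i>j}a_i^2<1/16$, and hence
$$E_{j+1}\ge\tfrac{15}{16},\qquad|\bar k_j-\bar k_n|\le\tfrac18.\tag{19}$$
Let $k^*$ be a color nearest to $\bar k_n$, and define
$$\mathcal G=\{j^*\le j\le n:\ k_j=k^*,\ t_j>\eta\},\qquad\mathcal B=\{j^*\le j\le n:\ k_j\ne k^*\}.$$
If $j^*=0$, then (19) forces $k^*=0$. Thus $0\notin\mathcal B$ in every case.

For $j\in\mathcal B$, the number $k_j-\bar k_j$ has modulus at least $3/8$ and has the sign of $k_j-k^*$. Hence $|M_j|\ge1/2$. At most one of the first two terms of (18) is nonzero, and their sum has modulus at least $(|t_j|-\eta)/4$. Since $\|t\|<28$ and $\eta\sqrt n=\delta^2$, equation (18) gives $\|t_{\mathcal B}\|\le C\delta$. By the choice of $j^*$, it follows that $\|t_{\mathcal G}\|\ge1/5$ for small $\delta$.

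Now take $j\in\mathcal G$. Then $j<n$, $j+1\in\mathcal B$ and $s_{j+1}=\operatorname{sign}(k_{j+1}-k^*)$, so $M_{j+1}\ge1/2$. Equation (18) gives
$$F_{j+1}\ge\delta t_j-\delta|t_{j+2}|-\eta .$$
Because there are three colors, either $j+2\in\mathcal B$ or $j+2=n+1$. Taking Euclidean norms over $j\in\mathcal G$ yields
$$\frac\delta5\le\|F\|+\delta\|t_{\mathcal B}\|+\delta^2\le\frac\delta{10}+C\delta^2 .$$
This is impossible for small $\delta$. ∎

### D. A noisy chain behind a ramp

This construction adapts [11], [22], [23]. Fix an integer $q\ge1$, a probability $p\in(0,1]$, a flag $\iota\in\{0,1\}$ and unit vectors $\vartheta_1,\dots,\vartheta_q\in\mathbb R^d$. The variables are $u\in\mathbb R$ and $v=(v_0,v_1,\dots,v_q)\in\mathbb R\times(\mathbb R^d)^q$. Put
$$\Psi(t)=1-\chi(2t),\qquad\Phi(t)=\int_0^t\chi,\qquad o_0=1,\qquad o_j=\chi(\|v_j\|/3)\langle\vartheta_j,v_j\rangle\in[-6,6].$$
Define
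$$S=\sum_{j=1}^q\Psi(o_{j-1})(o_j+6),\qquad S^\circ=\sum_{j=1}^q\Psi(o_{j-1})(o_j+6)\,\chi\Big(32\sum_{i\ge j}(o_i-\tfrac14)_+^2\Big),$$
and $\varrho=\Psi(v_0/q)\,\chi(8\iota|u-v_0|/q)$. For $\xi\sim\mathrm{Bernoulli}(p)$, let
$$f(u,v;\xi)=-q\,\Phi(v_0/q)+C_1\sum_{j=1}^q(\|v_j\|-2)_+^2-\varrho\,\big[S+(\xi/p-1)S^\circ\big].$$
We write $f(u,v)$ for its mean.

**Lemma 4 (Noisy chain).** *For a large absolute constant $C_1$, the following hold.*

*(a) The mean $f$ is $O(1)$-smooth, with $f\ge-14q$, $f(0)=0$ and $\|\nabla f(0)\|=1$. Also $|\partial_uf|\le C$, and $\partial_uf=0$ when $|u-v_0|\le1/8$.*

*(b) As a function of $(\iota u/q,v)$, the product $\varrho S^\circ$ has an $O(1)$-bounded, $O(1)$-Lipschitz gradient. This gradient vanishes unless $v_0\ge q/2$ and, when $\iota=1$, also $u\ge q/4$.*

*(c) If $|u-v_0|\le1/8$ and $o_q\le1$, then $\|\nabla_vf\|\ge1/2$.*

*(d) On the set where $|o_i|<1/4$ for all $i>j$, the function $f(\cdot;\xi)$ is unchanged if $o_i$ is replaced by $0$ for all $i>j+\xi$.*

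*Proof.* (a) We have $0\le S\le12q$ and $\|\nabla S\|=O(\sqrt q)$. The Hessian of $S$ is block tridiagonal with bounded blocks. The first and second derivatives of $\varrho$ are $O(1/q)$ and $O(1/q^2)$. The claims follow from the product rule, the bound $\Phi\le2$, and the fact that $\varrho=0$ near the origin.

(b) The $j$th summand of $S^\circ$ is nonzero only if $o_{j-1}>1/2$ and $o_i<1/2$ for all $i\ge j$. So at most one summand is nonzero at any point. Each summand is nonnegative and has $O(1)$ value, gradient and gradient Lipschitz constant. On its zero set its gradient vanishes, and its Hessian vanishes almost everywhere. The same bounds therefore hold for $S^\circ$. The remaining claims follow from the formula for $\varrho$.

(c) If $v_0\le q$, then $\partial_{v_0}f=-1-\Psi'(v_0/q)S/q\le-1$. Otherwise $\varrho=1$. Let $j\ge1$ be the first index with $o_j\le1$. Then $\Psi(o_{j-1})=1$, and
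$$\nabla_{v_j}f=-a\,\nabla_{v_j}o_j+a'\frac{v_j}{\|v_j\|},\qquad1\le a\le C,\qquad a'=2C_1(\|v_j\|-2)_+ .$$
There are three cases.

- If $\|v_j\|\le2$, the norm is $a\ge1$.
- If $2<\|v_j\|\le3$, then $\nabla_{v_j}o_j=\vartheta_j$ and $\langle\vartheta_j,v_j\rangle/\|v_j\|\le1/2$. The squared norm is at least $a^2-aa'+a'^2\ge3/4$.
- If $\|v_j\|>3$, the norm is at least $2C_1-C\ge1$.

(d) The summands with index above $j+1$ vanish, and the variables $o_i$ with $i>j$ do not affect the cutoffs. If $\xi=0$, the summand with index $j+1$ also cancels in $S-S^\circ$. ∎

### E. Proof of Theorem 2

**Step 1: the instance.** Let $\Lambda$ be a large absolute constant, fixed in Step 2. Take $\alpha\ge1$ and $\ell\ge\ell_0$, and suppose that
$$p=\alpha^{-4}\ell^{-2},\qquad\iota\alpha\le q.\tag{20}$$
For $X,Y\in\mathbb R^{1+qd}$, put $U=Y/\alpha$ and $F(X,U;\xi)=\Lambda\ell f(X_0/\ell,U/\ell;\xi)$, where $X_0$ is the first coordinate of $X$. By Lemma 4(a), we can choose $\ell_0\ge48$, depending only on $\Lambda$, so that the mean $F$ is $\frac12$-smooth and $\|\nabla_XF\|\le\ell/8-1$.

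Set $x=(X,Z^-)$, $y=(Y,Z^+)$ and $z_0=0$. Every agent has the loss
$$Q(z;\xi)=F(X,U;\xi)-\tfrac12\|U-X\|^2+H_0(Z)+\psi(X,U)\,G(Z),$$
with the switch
$$\psi(X,U)=\chi\big(\|U-X\|/3\big)\big(1-\Psi(o_q)\big).$$
Here $o_q$ is evaluated at $v=U/\ell$. Let $J=\mathbb EQ$ and $J^0=J-\psi G$. For large $\alpha$, the function $J^0$ has easily found approximate stationary points with $U\approx X$. The switch turns on the hidden saddle at those points.

**Step 2: the exact PL inequality.** Let $\nabla'$ denote the gradient in $(U,Z^+)$. In these variables, $J^0$ is $\frac14$-strongly concave and $\frac32$-smooth. With $\Gamma=\|\nabla'J^0\|$ and $P^0=\max_yJ^0$, this gives
$$\Gamma^2/3\le P^0-J^0\le2\Gamma^2 .$$
Outside the closed set $\Omega=\{\|U-X\|\le6,\ o_q\le1\}$ we have $J=J^0$. On $\Omega$, Lemma 4(c) gives $\Gamma\ge\Lambda/2-6$.

We also have $|\psi G|\le3$ and $\|\nabla'(\psi G)\|\le C$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so that $\Gamma\ge\max\{3,2C\}$ on $\Omega$. Then $J\le P^0$ on $\Omega$, while the maximizer of $J^0(x,\cdot)$ lies outside $\Omega$. Hence $P=P^0$. On $\Omega$,
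$$P-J\le2\Gamma^2+3\le3\Gamma^2\le12\|\nabla'J\|^2\le12\alpha^2\|\nabla_yJ\|^2 .$$
The final bound also holds outside $\Omega$. So (6) holds with $\tau=0$ and $\nu=1/(24\alpha^2)$.

**Step 3: absence of stationary points.** We claim that
$$o_q\le\tfrac12\ \text{ and }\ \big(t_n\le\eta\text{ or }\|Z\|\ge28\big)\quad\Longrightarrow\quad\|\nabla J\|\ge c_1.\tag{21}$$

- If $\|U-X\|\le3$, then $\psi=1$ and $\nabla_ZJ=\nabla H$, so Lemma 3(c) applies.
- If $3<\|U-X\|\le\ell/8$, then $\nabla_XF=0$ and $\|\nabla_X(\psi G)\|\le2$. Thus $\|\nabla_XJ\|\ge1$.
- If $\|U-X\|>\ell/8$, then $\psi=0$ nearby and $\|\nabla_XF\|\le\ell/8-1$. Again $\|\nabla_XJ\|\ge1$.

**Step 4: parameters.** The mean $J$ is $O(1)$-smooth, and the noise is
$$Q-J=-(\xi/p-1)\,\Lambda\ell\,\varrho S^\circ .$$
By (20), the linear map $z\mapsto(\iota u/q,v)$ has norm at most $1/(\alpha\ell)$. Since $\mathbb E(\xi/p-1)^2\le1/p$, Lemma 4(b) has two consequences.

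- The noise gradient has mean-square Lipschitz constant at most $C/(\alpha^2\ell\sqrt p)=C$. So Assumption 2 holds with an absolute constant $L_0\ge1$.
- The variance is at most $C/(\alpha^2p)=C\alpha^2\ell^2$. It vanishes unless $\|y\|\ge\alpha\ell q/2$ and, when $\iota=1$, also $\|x\|\ge\ell q/4$.

Choosing $U=X$ and $Z^+=0$ in $J^0$ shows that $P\ge-14\Lambda\ell q$. Also $J(0)=0$, $P(0)\le2\Lambda^2$ and $\|\nabla_xJ(0)\|\le6$. The initial discrepancy in (9) is therefore at most $C\ell q$.

The theorem is invariant under rescaling lengths and function values. We may thus assume that $L=L_0$ and $\varepsilon=c_1/2$. Put
$$\alpha^2=\frac{\kappa}{24L_0}\ge1,\qquad\varsigma=\max\{\sigma,\ \omega_x\Delta,\ \alpha\omega_y\Delta\}.$$
Then $\varsigma$ is within absolute factors of $\sigma_\varepsilon$, and the hypotheses give $\varsigma\le C\alpha\Delta$. Set $\iota=1$ if $\varsigma=\omega_x\Delta$, and $\iota=0$ otherwise. In the first case, $\varsigma\le C\Delta$. Choose
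$$\ell=c_2\varsigma/\alpha,\qquad q=\lfloor c_3\Delta/\ell\rfloor .$$
First fix $c_3\le1$ so that the initial discrepancy is at most $\Delta$. Then take $c_2$ small relative to $c_3$. This ensures $q\ge\max\{1,\iota\alpha\}$ and $\ell q\ge c_3\Delta/2$. The hypothesis $\sigma_\varepsilon\ge C\sqrt\kappa\,\varepsilon$ ensures $\ell\ge\ell_0$.

The variance is at most $Cc_2^2\varsigma^2$. Wherever it is nonzero, the right side of (7) is at least $(c_3\varsigma/8)^2$. So (7) holds for small $c_2$, and the instance is admissible. Finally,
$$\frac qp=\alpha^4\ell^2q\ge c\,\alpha^3\varsigma\Delta\ge c'\,\frac{\kappa^{3/2}L\Delta\sigma_\varepsilon}{\varepsilon^3}.\tag{22}$$

**Step 5: the directions stay hidden.** List the calls of all agents in one sequence, and suppose there are $B\le q/(4p)$ of them. Treat the output as call $B+1$, and take $n=B+1$ in Lemma 3. Draw all $\theta_j$ and $\vartheta_j$ independently and uniformly from the unit sphere. Let $N_i=\xi_1+\dots+\xi_i$.

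Consider a surrogate oracle that answers call $i$ with the function obtained by setting $t_j=0$ for $j>i$ and $o_j=0$ for $j>N_i$. Condition on the samples and on the random seed of the algorithm. In the surrogate run, the points of call $i$ are then independent of $\theta_j$ for $j\ge i$ and of $\vartheta_j$ for $j>N_{i-1}$.

A uniform unit vector $\theta$ satisfies $\mathbb E\langle\theta,a\rangle^2=\|a\|^2/d$ for fixed $a$. By Chebyshev's inequality and a union bound, the following holds with probability at least $0.9$ when $d$ is large. At every point of every call $i\le B+1$:

- $|o_j|<1/4$ for all $j>N_{i-1}$;
- either $\|Z\|\ge56$, or $|t_j|<\eta$ for all $j\ge i$.

On this event, Lemmas 3(b) and 4(d) show that the surrogate and true answers agree. Here we also use that $G$ and $\nabla G$ vanish for $\|Z\|\ge56$, and that $\Psi(o_q)=0$ for $o_q<1/2$. By induction on $i$, the two runs coincide.

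Markov's inequality gives $\Pr(N_B\ge q)\le Bp/q\le1/4$. So, with probability at least $0.65$, the output satisfies the premise of (21). Therefore
$$\mathbb E\|\nabla J(\hat z)\|^2\ge0.65\,c_1^2>2\varepsilon^2 .$$
The same inequality holds for some fixed choice of the directions, and (2) fails on that instance. Dividing (22) by $4K$ proves the theorem. ∎

### F. Proof of Theorem 3

Take $Q_k=J=H$, with $x=Z^-$, $y=Z^+$ and $z_0=0$. Let $L_0\ge1$ be an absolute bound on its smoothness constant. By Lemma 3(a),
$$\big|P(x)-\tfrac18\|x\|^2\big|\le3,\qquad\tfrac14\|y\|\le\|\nabla_yH\|+6 .$$
Hence
$$P-H\le\tfrac18\|y\|^2+6\le4\|\nabla_yH\|^2+150 .$$
Thus (6) holds with $\tau=150$ and every $\nu\le1/8$. The initial discrepancy is at most $6+3+36\le150$.

After rescaling, we may assume that $L=L_0$ and $\tau=150$. The hypotheses then give $\nu\le1/8$, $\Delta\ge150$ and $\varepsilon\le c_1/2$, so the instance is admissible. We may also assume $B\ge2$. Apply Step 5 of Appendix E with $n=B+1$ and without the noisy chain. With probability at least $0.9$, the output satisfies the premise of Lemma 3(c). For some fixed directions we therefore have $\mathbb E\|\nabla J(\hat z)\|^2\ge0.9\,c_1^2>2\varepsilon^2$, and (2) fails. ∎
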